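\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\Rev}{\mathit{Rev}}
\newcommand{\SW}{\mathit{SW}}
\newcommand{\SC}{\mathit{SC}}
\newcommand{\E}{\mathbb{E}}

\title{Constant-Factor Efficiency of Signalling Competition with Small Buyers:
Randomized Signals or Three Copies of Each Variant Suffice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Identical sellers, each running a second price auction, compete for buyers by
choosing what to disclose about the good on sale. Polevoy, Smorodinsky and
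Tennenholtz showed that when signals are partitions, such a competition can
destroy almost all of the social welfare. We give mild conditions that rule this
out for any number of sellers.

Let $\opt$ be the optimal welfare per seller and let $m$ be the largest expected
valuation of a single buyer. If signals may be randomized, then for all
non-negative valuations, all priors and all $S\ge2$ sellers, every subgame perfect
equilibrium has welfare at least $\max\{(\opt-m)/8,\ m/S\}$. This is tight up to a
constant factor. If the buyers always settle on the best assignment given the
sellers' schemes, welfare is at least $\opt/12$ whatever $m$ is. Such equilibria
exist when ties may be broken by a public lottery.

With other absolute constants, both bounds hold in the original model of binary
valuations, a uniform prior and partitions, provided that every variant of the
good comes in at least three copies that no buyer cares to tell apart. Two copies
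do not suffice for the first bound.
\end{abstract}

\section{Introduction}

The case for competition rests on a simple argument: if a market wastes surplus,
some seller can offer part of it to the buyers and keep the rest. The argument is
familiar when sellers compete in prices, and McAfee \cite{McAfee} developed it for
sellers who compete in auction rules. It is less clear that it applies when the
auction rule is fixed and a seller's only instrument is information.

The role of information in auctions has been studied since Milgrom and Weber
\cite{MW}. In display advertising, a publisher knows the attributes of each
impression and decides which of them to show to the advertisers. Levin and Milgrom
\cite{LM} pointed out that showing more improves the match but leaves fewer bidders
for each impression. Emek et al.\ \cite{Emek} and Bro Miltersen and Sheffet
\cite{BS} solved the resulting revenue problem for a single seller who knows the
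valuations and may randomize her signals.

We study the \emph{signalling competition} of Polevoy, Smorodinsky and Tennenholtz
\cite{PST}. Each of $S$ identical sellers has a good, drawn at random from $G$
variants. The sellers announce signalling schemes, every buyer picks one seller,
and each good is sold in a second price auction. In \cite{PST} valuations are
binary, the prior is uniform, and a scheme is a partition of the variants. The main
finding there is negative: an equilibrium may attain only $1/G$ of the optimal
welfare, and only $1/G$ of the welfare under a monopoly.

Our goal is to find out when competition in information is approximately efficient.
Write $\opt$ for the optimal welfare per seller, and $m$ for the largest expected
valuation of a single buyer. We consider two settings. In the first, signals may be
randomized, and the prior and the non-negative valuations are arbitrary. The second
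is the game of \cite{PST}, under the assumption that every column of the valuation
matrix occurs at least three times. This holds, for instance, if impressions carry
an independent, uniformly distributed three-valued attribute that is irrelevant to
all advertisers. We prove the following for every $S\ge2$.

\begin{enumerate}
\item In both settings, every subgame perfect equilibrium has welfare at least
$\max\{(\opt-m)/C,\ m/S\}$, where $C$ is an absolute constant, equal to $8$ in the
first setting (Theorem~\ref{thm:main}). This is tight up to a constant factor.
Hence all equilibria are approximately efficient when $m\le(1-\varepsilon)\opt$,
while one buyer with $m$ close to $\opt$ can bring welfare down to about $\opt/S$.

\item In both settings, if the buyers always choose an assignment that maximizes
welfare \emph{given the sellers' schemes}, then welfare is a constant fraction of
$\opt$ with no condition on $m$. The fraction is $1/12$ in the first setting
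(Theorem~\ref{thm:coord}). Such equilibria exist, with ties broken by a public
lottery in the first setting, so the price of stability is bounded by an absolute
constant.

\item Three copies are needed for the first result. With two copies of each variant
and sufficiently many sellers, the game of \cite{PST} can have $\opt=1$,
$m=O(G^{-1/2})$ and an equilibrium of welfare $O(G^{-1/2})$
(Theorem~\ref{thm:two}).
\end{enumerate}

The first result extends, with an additive error $O(S^{-1/2})$, to independent and
privately known valuations in $[0,1]$. It also determines, in both settings and
when buyers are small, the ratio between competitive and monopolistic welfare up to
constant factors. That ratio is governed by market thinning alone
(Corollary~\ref{cor:mono}).

The difficulty is that a deviating seller does not choose her customers. The buyers
see her scheme and may then play any equilibrium, including one in which those who
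come never bid against each other. A scheme tailored to a particular set of buyers
therefore gives no guarantee. We construct a single scheme that earns substantial
revenue from \emph{every} set of buyers that covers the demand well, even without
any one of its members. For partitions, the scheme lays the variants on the edges
of an expander graph. We then show that when welfare is low, the other sellers
cannot offer enough to keep such a set away.

Pooling the favourite variants of two buyers in order to make them compete is an
idea from the work on a single seller, in its bundling form \cite{Ghosh} and its
signalling form \cite{Emek,BS}. There the set of bidders is fixed. Our bound on the
buyers' outside options is Vetta's argument for submodular games \cite{Vetta}, and
the use of one fixed deviation follows the smoothness method \cite{Rough}. Forand
\cite{Forand} and Troncoso-Valverde \cite{TV} give conditions under which two
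competing auctioneers disclose everything, in models where information refines
buyers' private values. Banerjee et al.\ \cite{Banerjee} prove a constant price of
anarchy for a different game, in which agents disclose their own qualities to a
single selector, with no auctions and no choice of market. We know of no earlier
welfare guarantee for signalling competition that is independent of both $S$
and $G$.

\subsection{Organization}

Section~\ref{sec:model} sets up the model. Section~\ref{sec:spe} bounds the buyers'
outside options and proves existence of equilibria. Section~\ref{sec:probe}
constructs the two deviations. Section~\ref{sec:welfare} contains the welfare bounds
and the matching examples. Section~\ref{sec:mono} turns to the comparison with a
monopoly, and Section~\ref{sec:concl} lists open questions.

\section{Model}\label{sec:model}

\subsection{Definitions}

There are finite non-empty sets $S$ of sellers, $B$ of buyers and $G$ of variants.
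The same letters denote their sizes, and $S\ge2$. Variant $g$ has prior probability
$p(g)>0$ and is worth $v_b^g\ge0$ to buyer $b$. Except in
Section~\ref{sec:private}, the matrix $V=(v_b^g)$ is common knowledge.

The game $\SC$ has two stages. First, the sellers simultaneously commit to
\emph{signalling schemes}, that is, maps from variants to distributions over
signals. Second, the buyers observe the schemes and simultaneously choose one seller
each. Each seller then draws a variant from $p$, announces the signal and runs a
second price auction with no reserve. Buyers have quasi-linear utilities and bid
their conditional expected valuations. We consider two versions.

\begin{itemize}
\item In a \emph{randomized competition}, $p$ and $V$ are arbitrary and every scheme
is allowed.
\item In a \emph{partition competition}, which is the game of \cite{PST}, $p$ is
uniform and $v_b^g\in\{0,1\}$. A scheme is a partition of $G$, and the signal is the
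cell containing the variant. The game \emph{has $d$ copies} if every column
$(v_b^g)_{b\in B}$ occurs at least $d$ times in $V$.
\end{itemize}

Mixing over partitions is not the same as randomizing signals, since the buyers see
the realized partition before they choose.

For a scheme $\sigma$ and $T\subseteq B$, let $W_\sigma(T)$ and $R_\sigma(T)$ be the
expected highest and second highest bid in $T$, where missing bids count as zero.
We write $T+b$ and $T-b$ for $T\cup\{b\}$ and $T\setminus\{b\}$, and put
\[
\Delta_\sigma(b\mid T)=W_\sigma(T+b)-W_\sigma(T).
\]
A seller who uses $\sigma$ and attracts $T$ earns $R_\sigma(T)$. A buyer $b\in T$
obtains $u_b=W_\sigma(T)-W_\sigma(T-b)$. Being an expectation of maxima, $W_\sigma$
is monotone and satisfies
\begin{equation}\label{eq:submod}
W_\sigma(X)\le W_\sigma(T\cup X)\le W_\sigma(T)+\sum_{b\in X}\Delta_\sigma(b\mid T).
\end{equation}

\subsection{Social Welfare}

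An \emph{assignment} $(T_s)_{s\in S}$ divides the buyers among the sellers. For
schemes $\tau=(\tau_s)$ and an assignment, the social welfare, the revenue and the
buyers' utility, all measured per seller, are
\[
\SW=\frac1S\sum_s W_{\tau_s}(T_s),\qquad
\Rev=\frac1S\sum_s R_{\tau_s}(T_s),\qquad
U=\frac1S\sum_b u_b .
\]
Thus $\SW=\Rev+U$. For mixed strategies we take expectations.

Let $h_T(g)=\max_{b\in T}v_b^g$, with $h_\emptyset=0$. Full disclosure maximizes
welfare, so the optimal welfare is
\[
\opt=\max_{(T_s)}\ \frac1S\sum_s\sum_g p(g)\,h_{T_s}(g).
\]
Let $\bar y(g)$ be the average of the $S$ largest valuations of $g$, padded with
zeros if $B<S$, and let $\opt^+=\sum_g p(g)\bar y(g)$. Clearly $\opt\le\opt^+$.
Finally, put
\[
m_b=\sum_g p(g)v_b^g,\qquad m=\max_b m_b .
\]
The expected bid of $b$ is $m_b$ under every scheme. Hence
\begin{equation}\label{eq:mean}
\Delta_\sigma(b\mid T)\le m_b\le W_\sigma(T+b).
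\end{equation}
In particular, every outcome has $\SW\ge m/S$.

\section{Subgame Perfect Equilibria}\label{sec:spe}

A profile $\tau$ of schemes induces a game $\SC_\tau$ among the buyers. A
\emph{subgame perfect equilibrium} (SPE) is a pair $(\pi,f)$ with two properties.
For every $\tau$, $f(\tau)$ is a possibly mixed Nash equilibrium of $\SC_\tau$, or a
public lottery over such equilibria, and depends measurably on $\tau$. In addition,
$\pi$ is a possibly mixed Nash equilibrium among the sellers, given $f$. This
includes the semi-pure equilibria of \cite{PST}, in which each $f(\tau)$ is pure.

\subsection{The subgame $\SC_\tau$}

\begin{lemma}\label{lem:entry}
Let $f$ prescribe an equilibrium in every subgame. Let $\tau'$ be obtained from
$\tau$ by changing the scheme of seller $s$ to $\sigma$, and let $(T'_t)$ be drawn
from $f(\tau')$. Then
\[
\frac1S\,\E\sum_{b\in B}\Delta_\sigma(b\mid T'_s)\ \le\ \SW(\tau,f)+U(\tau,f).
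\]
\end{lemma}

In words, the gains that buyers forgo by staying away from a deviator add up to at
most twice the total welfare before the deviation.

\begin{proof}
In $\SC_{\tau'}$ buyer $b$ could go to $s$ with certainty. This changes nothing when
$b\in T'_s$, and otherwise replaces her utility $u_b$ by
$\Delta_\sigma(b\mid T'_s)$. Hence
$\E\,\Delta_\sigma(b\mid T'_s)\le\E[u_b\mathbf 1\{b\notin T'_s\}]$. The utilities
of a seller's buyers sum to at most the welfare at that seller, so
\[
\E\sum_b\Delta_\sigma(b\mid T'_s)\le\E\sum_{t\ne s}W_{\tau_t}(T'_t).
\]
Now draw $(T_t)$ from $f(\tau)$, independently of $(T'_t)$. By \eqref{eq:submod},
\[
\sum_{t\ne s}W_{\tau_t}(T'_t)\le
\sum_{t}W_{\tau_t}(T_t)+\sum_{t\ne s}\sum_{b\in T'_t}\Delta_{\tau_t}(b\mid T_t).
\]
In $\SC_\tau$ buyer $b$ could choose her seller as she does in $(T'_t)$, and at
seller $t$ she would obtain at least $\Delta_{\tau_t}(b\mid T_t)$. The expectation
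of her term in the double sum is therefore at most her equilibrium utility in
$\SC_\tau$. Summing over $b$ and dividing by $S$ proves the lemma.
\end{proof}

\subsection{Coordinated equilibria}

A buyer's utility is her marginal contribution to welfare. So, as observed in
\cite{PST}, $S\cdot\SW$ is an exact potential of $\SC_\tau$, and every assignment
that maximizes it is a Nash equilibrium. Selecting the maximizers of the potential
is a standard refinement \cite{MS}, and it is the long-run prediction of logit
dynamics with vanishing noise \cite{Blume}.

\begin{definition}
An SPE $(\pi,f)$ is \emph{coordinated} if, for every $\tau$, $f(\tau)$ is an
assignment of maximal welfare in $\SC_\tau$ or a public lottery over such
assignments.
\end{definition}

The sellers remain selfish and may conceal as much as they like.

\begin{proposition}\label{prop:exist}
Every randomized competition has a coordinated SPE. Every partition competition has
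a coordinated SPE that is semi-pure.
\end{proposition}

\begin{proof}
In a partition competition, fix one maximizer for every $\tau$ and take a mixed Nash
equilibrium of the resulting finite game among the sellers.

For a randomized competition we use the theorem of Simon and Zame \cite{SZ}. Suppose
the strategy sets are compact metric spaces, and $Q$ is a bounded, upper
hemicontinuous correspondence from pure profiles to non-empty compact convex sets of
payoff vectors. The theorem states that some Borel selection from $Q$ defines a game
with a mixed Nash equilibrium.

Identify a scheme with its distribution of posteriors. The distributions with mean
$p$ form a compact metrizable space in the weak topology, on which $W_\sigma(T)$ and
$R_\sigma(T)$ are continuous. There are finitely many assignments, so the set of
maximizers is upper hemicontinuous in $\tau$. Let $Q(\tau)$ be the convex hull of
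their revenue vectors, and apply the theorem. Let $f(\tau)$ be the lottery over
maximizers of least Euclidean norm that yields the selected vector. This choice is
measurable.
\end{proof}

\section{Revenue of a Single Seller}\label{sec:probe}

We now design schemes for a seller who does not know which buyers will come. A
\emph{target} is a function $y\colon G\to\mathbb R_{\ge0}$, and we write
$Y=\sum_g p(g)y(g)$. We measure how far a set $T$ of buyers falls short of the
target, before and after losing one member, by
\[
D(T)=\sum_g p(g)\bigl(y(g)-h_T(g)\bigr)^+,\qquad D^*(T)=\max_{b\in B}D(T-b).
\]
Since $h_T(g)\le h_{T-b}(g)+v_b^g$, we have
\begin{equation}\label{eq:Dstar}
D^*(T)\le D(T)+m .
\end{equation}

\begin{definition}
A scheme $\sigma$ is a \emph{$(\kappa,\alpha,\beta)$-probe} for $y$ if, for all
$T\subseteq T'\subseteq B$,
\begin{align}
W_\sigma(T')-W_\sigma(T)&\ \ge\ \kappa\sum_g p(g)\bigl(h_{T'}(g)-h_T(g)\bigr),
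\label{eq:P1}\\
R_\sigma(T)&\ \ge\ \alpha\bigl(Y-D^*(T)\bigr)-\beta D(T).\label{eq:P2}
\end{align}
\end{definition}

The first condition attracts buyers for as long as some demand is unmet. The second
turns the demand that is met into revenue.

\subsection{Randomized signals}

\begin{theorem}\label{thm:probe1}
In a randomized competition every target has a $(\frac12,\frac14,\frac14)$-probe,
which depends only on $p$ and $y$.
\end{theorem}

\begin{proof}
If $Y=0$, disclose everything. Otherwise let $q(g)=p(g)y(g)/Y$. A variant $g$ with
$y(g)=0$ is always disclosed. Any other variant $g$ is disclosed with probability
$\frac12$. With the remaining probability the seller draws a decoy $g'$ from $q$,
and announces $g$ and $g'$ in uniformly random order. Every signal contributes a
monotone term to $W_\sigma$, and the disclosing signals alone give \eqref{eq:P1}.

For $g,g'$ in the support of $q$, the probability of the signal $(g,g')$ times the
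bid of $b$ on it is
\[
\frac14\Bigl(p(g)q(g')v_b^g+p(g')q(g)v_b^{g'}\Bigr)
=\frac Y4\,q(g)q(g')\,z_b,
\qquad\text{where } z_b=\frac{v_b^g}{y(g)}+\frac{v_b^{g'}}{y(g')}.
\]
Put $x_T(g)=\min\{1,h_T(g)/y(g)\}$, so that $\sum_g q(g)x_T(g)=1-D(T)/Y$.

Condition \eqref{eq:P2} is trivial for $T=\emptyset$. Otherwise let $b(g)$ be a
buyer in $T$ who values $g$ most. She has $z_{b(g)}\ge x_T(g)$. Unless she is alone,
some other buyer $b\in T$ has $z_b\ge x_{T-b(g)}(g')$. So the second highest $z_b$
in $T$ is at least the smaller of these two numbers, and hence at least their
product. This also holds when she is alone, as the product is then zero. Summing
first over $g'$,
\begin{align*}
R_\sigma(T)&\ge\frac Y4\sum_g q(g)x_T(g)\Bigl(1-\frac{D(T-b(g))}Y\Bigr)\\
&\ge\frac Y4\Bigl(1-\frac{D(T)}Y\Bigr)\Bigl(1-\frac{D^*(T)}Y\Bigr)
\ \ge\ \frac{Y-D^*(T)-D(T)}4 .\qedhere
\end{align*}
\end{proof}

\subsection{Partitions}

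The scheme above pools every variant with every other one. With three copies, one of
which is disclosed, a variant can take part in only two pools. This turns out to be
enough.

\begin{theorem}\label{thm:probe2}
Consider a partition competition with three copies, and divide $G$ into classes of
at least three identical columns each. Every target $y\le1$ that is constant on the
classes has a $(\frac13,\frac1{840},\frac23)$-probe, which depends only on $y$ and
the classes.
\end{theorem}

For the proof we need a graph in which every edge colouring without a dominant
colour has many vertices where colours meet.

\begin{lemma}\label{lem:graph}
For every $k\ge1$ there is a loopless $3$-regular multigraph with $L=3k$ edges and
the following property. If the edges are coloured and the largest colour class has
$M$ edges, then at least $(L-M)/28$ vertices meet more than one colour.
\end{lemma}

\begin{proof}
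By Marcus, Spielman and Srivastava \cite[Theorem 1.1]{MSS}, there is a $3$-regular
bipartite multigraph on $K=2k$ vertices whose second largest eigenvalue is at most
$2\sqrt2$. Put $\gamma=3-2\sqrt2$. By the standard spectral bound, at least
$\gamma|X|(1-|X|/K)$ edges leave any vertex set $X$.

Call a vertex \emph{mixed} if it meets more than one colour, and let $Z$ be the
number of mixed vertices. Let $X_c$ be the set of vertices that meet only colour
$c$. Then $3|X_c|\le2M$, that is, $|X_c|/K\le M/L$. An edge leaving $X_c$ has colour
$c$ and ends at a mixed vertex. Summing over $c$ gives
$3Z\ge\gamma(1-M/L)(K-Z)$. Hence
\[
Z\ \ge\ \frac{\gamma}{3+\gamma}\Bigl(1-\frac ML\Bigr)K
=\frac{2\gamma}{3(3+\gamma)}(L-M)\ \ge\ \frac{L-M}{28}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:probe2}]
Split each class into \emph{blocks} of three, four or five variants. The
\emph{weight} of a block is the common value of $y$ on it. Let $A$ be the total
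weight of all blocks. Set aside two \emph{spare} variants in each block, and make
every other variant a cell by itself. At least a third of each block is disclosed,
which gives \eqref{eq:P1} with $\kappa=\frac13$. It remains to arrange the spares.

Say that $T$ \emph{covers} a block if some buyer in $T$ values it, and let $c(T)$ be
the total weight of the covered blocks. Since $y\le1$ and valuations are binary,
\begin{equation}\label{eq:cover}
G\bigl(Y-D(T)\bigr)\le5\,c(T),\qquad G\cdot D(T)\ge3\bigl(A-c(T)\bigr).
\end{equation}
A cell is \emph{contested} if two different buyers in $T$ have a positive value for
it. Each contested cell adds at least $1/G$ to $R_\sigma(T)$. By \eqref{eq:cover},
it suffices to show that for every $T$ there is a buyer $b$ such that
\begin{equation}\label{eq:goal}
\#\{\text{contested cells}\}\ \ge\ \frac{c(T-b)}{168}-2\bigl(A-c(T)\bigr).
\end{equation}

\medskip\noindent\textbf{Case 1: $A<6$.} Put all the spares in one cell. If this
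cell is contested, \eqref{eq:goal} is clear. If it is not, at most one buyer in $T$
values anything, and so $c(T-b)=0$ for some $b$.

\medskip\noindent\textbf{Case 2: $A\ge6$.} Let $k=\lfloor A/6\rfloor$, $L=3k$ and
$w=A/L$, so that $2\le w<4$. Lay the blocks end to end on $[0,A]$, each as an
interval whose length is its weight. For $j=1,\dots,L-1$, cut at the first endpoint
that is at least $jw$. This divides the blocks into $L$ groups. As no block weighs
more than $1$, each group weighs between $w-1\ge1$ and $w+1\le5$.

Identify the groups with the edges of the graph of Lemma~\ref{lem:graph}, and create
one cell for each vertex. For every block, put one spare in each of the two cells at
the ends of its group's edge. This completes the partition.

Fix $T$. Give an edge the colour $b$ if $b$ is the only buyer in $T$ who values
anything in its group. Give every other edge a new colour of its own. Call an edge
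\emph{empty} if nobody in $T$ values anything in its group. Each group weighs at
least $1$, so there are at most $A-c(T)$ empty edges.

A mixed vertex that meets no empty edge is contested. Indeed, either one of its
edges is valued by two buyers, or two of its edges carry the colours of different
buyers. So at least $(L-M)/28-2(A-c(T))$ cells are contested, where $M$ is the size
of a largest colour class.

If that class belongs to a buyer $b$, then all the blocks covered by $T-b$ lie in
the other $L-M$ groups, and $c(T-b)\le5(L-M)$. Otherwise $M=1$, and for any $b$ we
have $c(T-b)\le A<4L\le6(L-1)$. In both cases $L-M\ge c(T-b)/6$, which gives
\eqref{eq:goal}.
\end{proof}

\section{Social Welfare in a Competition}\label{sec:welfare}

\subsection{Arbitrary equilibria}

We begin with an obstacle that no choice of signals can remove. A large buyer can
follow any deviator and keep the other buyers away.

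\begin{example}\label{ex:large}
There are $n$ triples of variants and the prior is uniform. Fix integers
$1\le r\le n/2$ and $0\le j\le n-r$, and put $\delta=r/n$ and $\varphi=j/n$.
Valuations are binary, and there are three kinds of buyers:
\begin{itemize}
\item one \emph{large} buyer, who values the first $n-r$ triples;
\item $2S$ \emph{background} buyers, who value the last $r$ triples;
\item for each of the first $j$ triples, $S$ \emph{specialists} who value only that
triple.
\end{itemize}
Then $m=1-\delta$ and $\opt=\opt^+=\delta+\varphi+(1-\delta-\varphi)/S$.

Let all the sellers disclose nothing, and let the buyers act as follows.
\begin{itemize}
\item If nobody deviates, each seller gets two background buyers, and the other
buyers go to seller $1$.
\item If only seller $s$ deviates, she gets the large buyer and one background
buyer. The rest go to the other sellers, each of whom gets at least two background
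buyers.
\item In any other subgame the buyers play a welfare-maximizing assignment.
\end{itemize}

The large buyer obtains $1-2\delta$ at any seller who has not deviated. At a
deviator she obtains at least the difference of the two expected bids, which is
again $1-2\delta$. Any other buyer obtains zero by moving. At a non-deviator she
would face a bid of at least $\delta\ge1/n$, and at the deviator she would face a
buyer who values every variant at least as much as she does. Each seller earns
$\delta$, and a deviator earns at most the expected bid of her background buyer,
which is $\delta$. So this is an SPE, both with partitions and with randomized
signals, and it has $\SW\le\delta+m/S$.
\end{example}

Our main theorem says that, up to a constant factor, nothing worse can happen.

\begin{theorem}\label{thm:main}
Let $C=8$ in a randomized competition, and $C=3366$ in a partition competition with
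three copies. Every SPE satisfies
\[
\SW(\pi,f)\ \ge\ \max\Bigl\{\frac{\opt^+-m}{C},\ \frac mS\Bigr\}
\ \ge\ \frac1{C+1}\Bigl((\opt-m)^++\frac mS\Bigr).
\]
For every $S\ge2$ this is tight up to an absolute constant, for a dense set of values
of $m/\opt$ in its whole range $(0,S]$.
\end{theorem}

\begin{proof}
Let $\sigma$ be the $(\kappa,\alpha,\beta)$-probe for the target $\bar y$ given by
Theorem~\ref{thm:probe1} or~\ref{thm:probe2}. Here $Y=\opt^+$. Keeping only the $S$
highest valuations of $g$ shows that
$\sum_b(v_b^g-a)^+\ge S(\bar y(g)-a)^+$ for every $a\ge0$. So \eqref{eq:P1} gives,
for every $T$,
\begin{equation}\label{eq:demand}
\frac1S\sum_b\Delta_\sigma(b\mid T)\ \ge\
\frac\kappa S\sum_g p(g)\sum_b\bigl(v_b^g-h_T(g)\bigr)^+\ \ge\ \kappa D(T).
\end{equation}

Draw $\tau$ from $\pi$, let seller $s$ deviate to $\sigma$, and let $T$ be the random
set of buyers who then choose her. Write $\SW$, $\Rev$ and $U$ for the equilibrium
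values. By \eqref{eq:demand} and Lemma~\ref{lem:entry}, we have
$\kappa\,\E D(T)\le\SW+U$. Put $\lambda=(\alpha+\beta)/\kappa$. By \eqref{eq:P2} and
\eqref{eq:Dstar}, the deviation earns at least
\[
\alpha(Y-m)-(\alpha+\beta)\,\E D(T)\ \ge\ \alpha(Y-m)-\lambda(\SW+U).
\]
Every seller earns at least this much in equilibrium, so it is a lower bound on
$\Rev$. The two probes have $\lambda=1$ and $\lambda=2+\frac1{280}$, respectively.
As $\lambda\ge1$,
\[
\alpha(Y-m)\ \le\ \Rev+\lambda(\SW+U)\ \le\ 2\lambda\,\SW .
\]
In both cases $2\lambda/\alpha=C$. Together with $\SW\ge m/S$ this proves the first
inequality, and the second follows from $\opt\le\opt^+$.

We turn to tightness. If $m\le\opt/2$, every outcome has $\SW\le\opt\le2(\opt-m)$.
Example~\ref{ex:large} with $j=n-r$ has $\opt=1$ and $\SW\le(\opt-m)+m/S$, and
$m/\opt$ can be any rational in $[\frac12,1)$. With $r=1$ and $n>S$ it has
$\SW\le2m/S$, and as $n$ and $j$ vary the ratios $m/\opt$ approach every point of
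$[1,S]$.
\end{proof}

\begin{corollary}
Over all randomized competitions with $S\ge2$ sellers and all their SPEs, the
supremum of $\opt/\SW$ lies between $S$ and $S+8$.
\end{corollary}

\begin{proof}
Add the inequalities $8\,\SW\ge\opt-m$ and $S\cdot\SW\ge m$. For the lower bound,
take $r=1$ and $j=n-1$ in Example~\ref{ex:large} and let $n\to\infty$.
\end{proof}

\subsection{Coordinated equilibria}

In Example~\ref{ex:large} the large buyer goes to an informative seller although
information is of no use to her. Coordinated buyers do not waste information in this
way, and the dependence on $m$ disappears.

\begin{theorem}\label{thm:coord}
Every coordinated SPE satisfies $\SW(\pi,f)\ge\opt/12$ in a randomized competition,
and $\SW(\pi,f)\ge\opt/2529$ in a partition competition with three copies.
\end{theorem}

By Proposition~\ref{prop:exist}, every game of either kind thus has an equilibrium
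within a constant factor of the optimum.

\begin{proof}
Let $(T^*_j)_{j\in S}$ attain $\opt$, and let $\sigma$ be the probe for the target
$y=\frac1S\sum_j h_{T^*_j}$. Here $Y=\opt$. Fix a profile $\tau$, and let
$\Phi=S\cdot\SW(\tau,f)$ be the maximal total welfare in $\SC_\tau$. Let seller $s$
deviate to $\sigma$, let $(T'_t)$ be any welfare-maximizing assignment after the
deviation, and put $T=T'_s$. We claim that
\begin{equation}\label{eq:claim}
\kappa D(T)\le\Phi/S\qquad\text{and}\qquad\kappa D^*(T)\le3\Phi/S .
\end{equation}

Let $\Psi=\sum_{t\ne s}W_{\tau_t}(T'_t)$. The assignment $(T'_t)$ is also available
in $\SC_\tau$. So $\Psi\le\Phi$, and by \eqref{eq:mean},
\begin{equation}\label{eq:psi}
\Psi+m_a\le\Phi\qquad\text{for every }a\in T.
\end{equation}
For $b\notin T$, let $w_b$ be the expected value of the good that $b$ wins under
$(T'_t)$, with ties broken in a fixed way. These numbers sum to $\Psi$. Withdrawing a
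set $X\subseteq B\setminus T$ from the other sellers lowers their total welfare by at
most $w(X)=\sum_{b\in X}w_b$. The sets $X_j=T^*_j\setminus T$ are disjoint, so
$\sum_j w(X_j)\le\Psi$.

Moving $X_j$ to $s$ cannot raise welfare. By \eqref{eq:P1},
\[
\kappa\sum_g p(g)\bigl(h_{T^*_j}(g)-h_T(g)\bigr)^+
\le W_\sigma(T\cup X_j)-W_\sigma(T)\le w(X_j).
\]
Averaging over $j$ and using the convexity of $x\mapsto x^+$, we get
$\kappa D(T)\le\Psi/S$. This is the first part of \eqref{eq:claim}.

For the second part it suffices to bound $D(T-a)$ for $a\in T$. Some seller
$t_0\ne s$ has $W_{\tau_{t_0}}(T'_{t_0})\le\Psi/(S-1)$. Move $X_j$ to $s$, and at the
same time move $a$ to $t_0$. By \eqref{eq:mean}, removing $a$ from $T$ costs at most
$m_a$, while adding her at $t_0$ gains at least $m_a-\Psi/(S-1)$. The combined move
cannot raise welfare, so
\[
W_\sigma\bigl((T-a)\cup X_j\bigr)-W_\sigma(T-a)\le w(X_j)+\frac{\Psi}{S-1}.
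\]
The set $(T-a)\cup X_j$ contains $T^*_j-a$. Since $a$ belongs to only one $T^*_j$, we
have $\frac1S\sum_j h_{T^*_j-a}(g)\ge y(g)-v_a^g/S$. Applying \eqref{eq:P1} and
averaging as before,
\[
\kappa\Bigl(D(T-a)-\frac{m_a}S\Bigr)\le\frac\Psi S+\frac\Psi{S-1}.
\]
By \eqref{eq:psi} and $\kappa\le1$, this gives
$\kappa D(T-a)\le\Phi/S+\Phi/(S-1)\le3\Phi/S$, which proves \eqref{eq:claim}.

By \eqref{eq:P2}, the deviation earns at least
$\alpha\opt-\frac{3\alpha+\beta}{\kappa}\SW(\tau,f)$. Taking the expectation over
$\tau$ and averaging over the sellers,
\[
\SW\ \ge\ \Rev\ \ge\ \alpha\opt-\frac{3\alpha+\beta}{\kappa}\,\SW .
\]
The parameters of the two probes give the constants $12$ and $2529$.
\end{proof}

Coordination alone does not suffice. The $1/G$ equilibrium of \cite{PST}, in which
all columns are distinct, already uses a welfare-maximizing assignment on the
equilibrium path and after every unilateral deviation. Also, neither of our two
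guarantees can be raised above $\opt/2$, even as $m/\opt\to0$.

\begin{example}
Take an even number $n$ of triples, a uniform prior, and $S$ specialists for each
triple. In every subgame let each seller get one specialist of each kind, which
maximizes welfare. The bids at a seller sum to $1$, so she earns at most $\frac12$.
She earns exactly $\frac12$ by pooling the triples in pairs. When all sellers do so
we have a coordinated SPE with $\SW=\frac12$, $\opt=1$ and $m=1/n$.
\end{example}

\subsection{Two copies}

\begin{theorem}\label{thm:two}
For every $k\ge2$ and all sufficiently large $S$, there is a partition competition
with two copies, $G=2k^2$, $\opt=1$ and $m=1/k$, which has a pure SPE with
$\SW\le2/k$.
\end{theorem}

In words, Theorem~\ref{thm:main} fails with two copies for every constant $C$.

\begin{proof}
Divide the variants into $k^2$ pairs. For each pair there are $S$
\emph{specialists} who value only that pair. For each non-empty set of at most $k$
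pairs there is one \emph{blocker} who values exactly those pairs. Let $N$ be the
number of blockers, and let $S\ge N+2$. Then $\opt=1$ and $m=1/k$. A buyer's
\emph{count} in a cell is the number of variants she values in it. A seller's welfare
and revenue are $1/G$ times the sum, over her cells, of the highest and of the second
highest count.

Every seller uses the same partition into $k$ cells of $k$ whole pairs each. If
nobody deviates, each seller gets one specialist of each kind, and the blockers go to
distinct sellers. Every cell then has at least two specialists with count $2$, so no
specialist can gain anywhere. In each cell a blocker faces a highest rival count of
exactly $2$ at her own seller and of at least $2$ elsewhere, so she cannot gain
either. Each seller earns $2k/G$, and her welfare is at most $(2k+2k)/G=2/k$.

Suppose that only seller $s$ deviates. Form a multigraph whose vertices are her cells
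and whose edges are the pairs, each joining the cells of its two variants. Choose one
loop at every vertex that has a loop, and a minimal set $F$ of non-loop edges that
covers all the other vertices. By minimality, each edge of $F$ has an endpoint with
no loop and no other edge of $F$. So the chosen edges divide the vertices into stars,
in which only the centre may carry a loop. A star may be a single vertex with a loop.
Call a star \emph{small} if it has at most $k$ edges, counting the loop. Assign the
buyers as follows.
\begin{itemize}
\item For each small star, $s$ gets the blocker who values exactly its edges. For
each other star, $s$ gets one specialist for each of its edges.
\item The remaining blockers go to distinct sellers other than $s$.
\item Each seller other than $s$ gets one specialist for every cell that is not
valued by a blocker present there. All remaining specialists go to a seller other
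than $s$ who has no blocker.
\end{itemize}
There are enough specialists, since $s$ uses at most one of each kind.

No blocker has a rival in any cell that she values. She obtains her whole expected
valuation, and cannot do better. At $s$, the highest count is at least $1$ in every
cell, and at least $2$ in every cell with a loop. At the other sellers it is at least
$2$ in every cell. So a specialist who moves obtains zero, and the assignment is a
Nash equilibrium.

Buyers from different stars value different cells. Thus $s$ earns revenue only at the
centres of the stars that are not small, where the second highest count is $1$. There
are fewer than $k$ such stars, so she earns less than $k/G$ and the deviation does not
pay. In all other subgames let the buyers play any pure Nash equilibrium.
\end{proof}

\subsection{Private valuations}\label{sec:private}

A probe needs only the target, and not the individual valuations. Suppose now that
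the rows $(v_b^g)_{g\in G}\in[0,1]^G$ are drawn from commonly known distributions with
finite support, independently of each other and of the goods. Each buyer sees only her
own row, and the sellers see none. In an equilibrium, the buyers play a Bayes--Nash
equilibrium after every profile of schemes, and the sellers best respond. In a
partition competition, having three copies now means that $G$ splits into fixed
classes of size at least three on which every possible row is constant. The quantities
$\bar y$, $\opt^+$ and $m$ are random.

\begin{theorem}\label{thm:private}
With independent private valuations in $[0,1]$, every equilibrium of a randomized
competition, or of a partition competition with three copies, satisfies
\[
\SW\ \ge\ \frac{\E\,\opt^+-\E\,m}{C}-\frac18\sqrt{\frac{\E\,\opt^+}{S}},
\]
where $C$ is as in Theorem~\ref{thm:main}.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:entry} still holds. In its proof, use the same valuations in both
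subgames and draw the two assignments independently given the valuations. Both
deviations used there require a buyer to know only her own row.

Let $\sigma$ be the probe for $y=\E\,\bar y$, so that $Y=\E\,\opt^+$. It satisfies
\eqref{eq:P1} and \eqref{eq:P2} for every realization of $V$. Let
$e=\sum_g p(g)(y(g)-\bar y(g))^+$. Inequality \eqref{eq:demand} holds for the
realized target $\bar y$, and replacing $\bar y$ by $y$ raises $D(T)$ by at most $e$.
So $\E D(T)\le(\SW+U)/\kappa+\E\,e$. The proof of Theorem~\ref{thm:main} now gives
$\alpha(Y-\E\,m)-(\alpha+\beta)\,\E\,e\le2\lambda\,\SW$, that is,
\[
\SW\ \ge\ \frac{Y-\E\,m}C-\frac\kappa4\,\E\,e .
\]

Fix $g$. Let $F=S\bar y(g)$ be the sum of the $S$ largest valuations of $g$, and let
$F_b$ be the same sum without buyer $b$. Then $0\le F-F_b\le1$ and
$\sum_b(F-F_b)\le F$. The Efron--Stein inequality \cite[Theorem 3.1]{BLM} states that
$\operatorname{Var}F\le\sum_b\E(F-F_b)^2$, and this is at most $\E F$. Hence
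$\operatorname{Var}\bar y(g)\le y(g)/S$, and
\[
\E\bigl(y(g)-\bar y(g)\bigr)^+=\tfrac12\,\E\,|y(g)-\bar y(g)|\le\tfrac12\sqrt{y(g)/S}.
\]
By concavity, $\E\,e\le\frac12\sqrt{Y/S}$. As $\kappa\le\frac12$, the theorem follows.
\end{proof}

\section{Monopoly versus Competition}\label{sec:mono}

We return to commonly known valuations, not all zero, and to the comparison that
motivated \cite{PST}. A monopolist faces all the buyers, so her optimal welfare is
$\opt_1=\sum_g p(g)h_B(g)$. The ratio
\[
\rho=\opt^+/\opt_1\in[1/S,\,1]
\]
measures market thinning. It compares the average of the $S$ highest valuations with
the highest one, and involves no strategic behaviour.

\begin{corollary}\label{cor:mono}
Consider a randomized competition, or a partition competition with three copies, in
which $m\le\opt^+/2$. Let $\SW_1$ be the welfare of any revenue-maximizing scheme of a
monopolist who has the same schemes available. Then every SPE satisfies
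\[
\frac{\rho}{2C}\ \le\ \frac{\SW(\pi,f)}{\SW_1}\ \le\ 3\rho ,
\]
where $C$ is as in Theorem~\ref{thm:main}.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:main}, $\opt^+/(2C)\le\SW(\pi,f)\le\opt^+$. It remains to check
that $\opt_1/3\le\SW_1\le\opt_1$. The upper bound is clear. For partitions, the lower
bound is the monopoly theorem of \cite{PST}. For randomized signals, the optimal
revenue is at least $\frac12\min_b\sum_g p(g)h_{B-b}(g)$ by \cite[Theorem 5.2]{BS},
and this is at least $(\opt_1-m)/2$. So
$\SW_1\ge\max\{m,(\opt_1-m)/2\}\ge\opt_1/3$.
\end{proof}

The example in \cite{PST} in which competition attains $1/G$ of the monopoly welfare
consists of $S$ stacked identity matrices. It has $\rho=1$ and $m=1/G$. In that same
market, every equilibrium attains a constant fraction of the monopoly welfare once
signals may be randomized or each column is tripled.

\section{Conclusion}\label{sec:concl}

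With randomized signals, or with three copies of each variant in the binary model,
strategic concealment by identical sellers costs only a constant factor of the welfare.
This holds in every equilibrium when buyers are small, and in coordinated equilibria
always.

We have not optimized the constants. For randomized signals and $m/\opt\to0$, the price
of anarchy lies between $2$ and $8$, and its exact value is open. We do not know whether
every partition competition, with no repeated columns assumed, has some equilibrium
within a constant factor of the optimum. Finally, our proofs use the fact that all
sellers draw from the same distribution, and they do not cover sellers with different
inventories.

\begin{thebibliography}{99}

\bibitem{Banerjee} S.~Banerjee, K.~Munagala, Y.~Shen and K.~Wang.
The price of competitive information disclosure. arXiv:2504.10459, 2025.

\bibitem{Blume} L.~E. Blume. The statistical mechanics of strategic interaction.
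\emph{Games and Economic Behavior} 5, 387--424, 1993.

\bibitem{BLM} S.~Boucheron, G.~Lugosi and P.~Massart.
\emph{Concentration Inequalities}. Oxford University Press, 2013.

\bibitem{BS} P.~Bro Miltersen and O.~Sheffet.
Send mixed signals: earn more, work less. In \emph{ACM EC}, 2012. arXiv:1202.1483.

\bibitem{Emek} Y.~Emek, M.~Feldman, I.~Gamzu, R.~Paes Leme and M.~Tennenholtz.
Signaling schemes for revenue maximization. In \emph{ACM EC}, 2012. arXiv:1202.1590.

\bibitem{Forand} J.~G. Forand. Competing through information provision.
\emph{International Journal of Industrial Organization} 31, 438--451, 2013.

\bibitem{Ghosh} A.~Ghosh, H.~Nazerzadeh and M.~Sundararajan.
Computing optimal bundles for sponsored search. In \emph{WINE}, 2007.

\bibitem{LM} J.~Levin and P.~Milgrom.
Online advertising: heterogeneity and conflation in market design.
\emph{American Economic Review} 100(2), 603--607, 2010.

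\bibitem{MSS} A.~W. Marcus, D.~A. Spielman and N.~Srivastava.
Interlacing families IV: bipartite Ramanujan graphs of all sizes.
In \emph{FOCS}, 2015. arXiv:1505.08010.

\bibitem{McAfee} R.~P. McAfee. Mechanism design by competing sellers.
\emph{Econometrica} 61, 1281--1312, 1993.

\bibitem{MW} P.~Milgrom and R.~Weber. A theory of auctions and competitive bidding.
\emph{Econometrica} 50, 1089--1122, 1982.

\bibitem{MS} D.~Monderer and L.~S. Shapley. Potential games.
\emph{Games and Economic Behavior} 14, 124--143, 1996.

\bibitem{PST} G.~Polevoy, R.~Smorodinsky and M.~Tennenholtz.
Signalling competition and social welfare (working paper). arXiv:1203.6610, 2012.

\bibitem{Rough} T.~Roughgarden. Intrinsic robustness of the price of anarchy.
\emph{Journal of the ACM} 62(5), 2015.

\bibitem{SZ} L.~K. Simon and W.~R. Zame.
Discontinuous games and endogenous sharing rules.
\emph{Econometrica} 58, 861--872, 1990.

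\bibitem{TV} C.~Troncoso-Valverde. Information release in second-price auctions.
Working paper, Universidad del Desarrollo, 2015.

\bibitem{Vetta} A.~Vetta. Nash equilibria in competitive societies, with applications
to facility location, traffic routing and auctions. In \emph{FOCS}, 2002.

\end{thebibliography}

\end{document}
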